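# Common Denominators for Sums of Strongly Quasiconvex Functions with Applications to Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quotients of strongly convex functions by one positive, bounded affine function are strongly quasiconvex, and they remain so under addition. We ask whether every class that can be added in this way is fractional. For finitely many $C^2$ functions on a convex body in $\mathbb R^n$, we prove that all convex combinations are strongly quasiconvex if and only if any two of the functions are, near each point, quotients of this kind with the same denominator. Three of them need not share a denominator. However, a compact, convex, centrally symmetric and finite-dimensional family of strongly quasiconvex $C^2$ functions does share one locally after it is contracted about its center by the factor $200$, whatever the numbers of variables and parameters. As applications, we characterize the quotients of two quadratic functions that are strongly quasiconvex on a convex body, and we show that a class of inverse mixed variational inequalities becomes convex after a projective change of variables.

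**Keywords:** Strong quasiconvexity; Sums of quasiconvex functions; Fractional programming; Helly-type theorems; Equilibrium problems.

## 1 Introduction

Strongly quasiconvex functions go back to Polyak [22], and they have become a standard setting for proximal methods beyond convexity (see the survey [13]). For equilibrium problems, such methods were developed in [15, 16] and carried over to Hadamard spaces in [8]. They require the bifunction to be strongly quasiconvex in its second argument. This is hard to verify in the motivating models, because there the bifunction is a sum, and addition does not preserve quasiconvexity.

Iusem, Lara, Marcavillaca and Yen [16] get around this difficulty by means of fractions. They show that a strongly convex function divided by a positive, bounded affine function is strongly quasiconvex. They then build inverse mixed variational inequalities whose terms all have the same denominator, and observe that this gives a class of functions that can be added [16, Proposition 4.1, Example 4.1 and Remark 4.2]. We ask for the converse: *if strongly quasiconvex functions can be added with arbitrary weights, must they have a common denominator?*

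Earlier results on sums are of a different kind. Separable sums were analyzed by Debreu and Koopmans [7] (see [20] for recent work). Crouzeix [4] showed that a function is convex if all its linear perturbations are quasiconvex, and small linear perturbations are studied in [1]. Families with quasiconvex sums satisfy a solvability theorem [17], and sufficient conditions for a sum to be quasiconvex appear in [12]. The closest work is that of Quah and Strulovici [23], who showed that single-crossing functions of one variable can be aggregated precisely when they satisfy a pairwise condition. We know of no earlier result that derives a fractional representation from stability under addition.

In this paper we answer the question for $C^2$ functions on a convex body. Locally, the answer is yes for two functions, and pairwise denominators characterize stability under addition for any finite number of them (Theorem 3.1). For three functions the answer is no (Example 3.1). Our main estimate shows that central symmetry repairs this failure at a cost that does not depend on the dimension. If $G+\langle q,F\rangle$ is strongly quasiconvex for all $q$ in a compact convex set $P=-P\subset\mathbb R^m$, then the functions with $q\in P/200$ share a denominator near each point (Theorem 3.2). When $q$ ranges over a whole space and the range of $F$ is not contained in a line, the denominator is global and continuity replaces smoothness (Theorem 3.3). This last result builds on a theorem of Páles [21].

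The same tools give necessary and sufficient conditions for a quotient of two quadratic functions to be quasiconvex on a convex set with interior, or strongly quasiconvex on a convex body (Theorem 4.1). Earlier criteria concern constant denominators [10, 18], affine denominators [2] or Rayleigh quotients [11], or are only sufficient [16, Corollary 4.1].

Section 2 collects the tools and their sources. Section 3 contains the results on common denominators, and Section 4 applies them to fractional programming and to inverse mixed variational inequalities.

## 2 Preliminaries and Basic Definitions

Let $K$ be a convex subset of a real Hilbert space $\mathcal H$. A function $\varphi:K\to\mathbb R$ is *strongly quasiconvex* with modulus $\gamma>0$ if, for all $x,y\in K$, $t\in[0,1]$ and $z=(1-t)x+ty$,
$$\varphi(z)\le\max\{\varphi(x),\varphi(y)\}-\frac\gamma2\,t(1-t)\|x-y\|^2. \tag{2.1}$$
The case $\gamma=0$ is quasiconvexity. Replacing the maximum by $(1-t)\varphi(x)+t\varphi(y)$ gives strong convexity.

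If $g$ is affine and positive on $K$, the Charnes–Cooper map [3] is $\pi_g(x):=(x,1)/g(x)$. It is injective, and
$$\pi_g(z)=(1-\tau)\pi_g(x)+\tau\pi_g(y),\qquad \tau=\frac{t\,g(y)}{g(z)},\quad 1-\tau=\frac{(1-t)g(x)}{g(z)}. \tag{2.2}$$

**Proposition 2.1** ([16, Proposition 4.1]). *Let $h$ be strongly convex on $K$ with modulus $\gamma$, and let $0<g\le M$ on $K$. Then $h/g$ is strongly quasiconvex with modulus $\gamma/M$ in each of the following cases: (a) $g$ is affine; (b) $h\ge0$ and $g$ is concave; (c) $h\le0$ and $g$ is convex.*

A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. We write $\varphi\in C^2(K)$ if $\varphi$ is $C^2$ on a neighborhood of $K$. For a symmetric matrix $H$ we put $H[v]:=\langle Hv,v\rangle$.

A *jet* is a pair $J=(p,H)$, where $p\in\mathbb R^n$ and $H$ is a symmetric $n\times n$ matrix. The jet of $\varphi$ at $x$ is $J_x\varphi:=(\nabla\varphi(x),\nabla^2\varphi(x))$. We call $J$ *positive* if $H[v]>0$ for all $v\neq0$ with $\langle p,v\rangle=0$. We associate with $J$ a quadratic form on $\mathbb R^n\times\mathbb R$, which depends linearly on $J$, and a convex set:
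$$J(v,s):=H[v]+2s\langle p,v\rangle,\qquad D(J):=\{\omega\in\mathbb R^n:\ J(v,\langle\omega,v\rangle)>0\ \ \forall\,v\ne0\}.$$

If $p\neq0$, write $v=w+re$ with $w\perp p$ and $\langle p,e\rangle=1$. Then $J(v,s)=H[w]+2rs'$, where $s'=s+\langle He,w\rangle+rH[e]/2$. Hence
$$J(\cdot,\cdot)\ \text{ is congruent to }\ H|_{p^\perp}\oplus\operatorname{diag}(1,-1)\ \text{ if }p\ne0,\quad\text{and to }\ H\oplus0\ \text{ if }p=0. \tag{2.3}$$
In particular, $J$ is positive if and only if this form has exactly $n$ positive eigenvalues.

The next two lemmas are versions of classical facts (see [6] and [5, 9], respectively). We prove them in the form that we need.

**Lemma 2.1.** *For every compact set $\mathcal J$ of positive jets there are $\Lambda,\varepsilon>0$ such that $H[v]+\Lambda\langle p,v\rangle^2\ge\varepsilon\|v\|^2$ for all $(p,H)\in\mathcal J$ and all $v$. In particular, the positive jets form an open set.*

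*Proof.* Otherwise there are $(p_k,H_k)\in\mathcal J$ and unit vectors $v_k$ with $H_k[v_k]+k\langle p_k,v_k\rangle^2<1/k$. A cluster point contradicts positivity. □

**Lemma 2.2.** *Let $K$ be a convex body. A function $\varphi\in C^2(K)$ is strongly quasiconvex on $K$ if and only if $J_x\varphi$ is positive for all $x\in K$. A family of such functions that is compact in the $C^2$ norm on $K$ has a common modulus.*

*Proof.* Assume (2.1), and let $J_x\varphi=(p,H)$. If $x\in\operatorname{int}K$, apply (2.1) at the midpoint of $x\pm sv$ and let $s\to0$. This gives
$$H[v]\ge\gamma\|v\|^2\qquad\forall\,v\perp p. \tag{2.4}$$
If $x\in\partial K$ and $p\ne0$, then (2.4) follows by continuity.

If $x\in\partial K$ and $p=0$, choose $d$ with $x+d\in\operatorname{int}K$. Apply (2.1) to $x$ and $x+sd$, divide by $s^2/2$ and let $s\downarrow0$. We get
$$t^2H[d]\le\max\{0,H[d]\}-\gamma t(1-t)\|d\|^2 ,$$
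and small values of $t$ show that $H[d]>0$. Since $\nabla\varphi(x+sd)/s\to Hd\neq0$, inequality (2.4) at the points $x+sd$ shows that $H$ is positive definite on $(Hd)^\perp$. This subspace is the $H$-orthogonal complement of $d$, so $H$ is positive definite.

Conversely, apply Lemma 2.1 to all the jets involved. Then $u=e^{\Lambda\varphi}$ is strongly convex on $K$ with modulus $\Lambda\varepsilon\min_Ku$. Since $\ln b-\ln a\ge(b-a)/b$ for $0<a\le b$, inequality (2.1) holds with $\gamma=\varepsilon\min_K u/\max_K u$. □

The following lemma is closely related to a theorem of Hassan and Kocic [14] on common spacelike hyperplanes of two Lorentzian metrics. We deduce it from Yuan's lemma [24]: if $R_0,R_1$ are symmetric and $\max\{R_0[w],R_1[w]\}\ge0$ for all $w$, then some convex combination of $R_0$ and $R_1$ is positive semidefinite.

**Lemma 2.3.** *Let $Q_0,Q_1$ be symmetric matrices of order $n+1$. If $Q_t=(1-t)Q_0+tQ_1$ has exactly $n$ positive eigenvalues for every $t\in[0,1]$, then $Q_0$ and $Q_1$ are positive definite on a common hyperplane.*

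*Proof.* After subtracting a small positive multiple of the identity, we may assume that every $Q_t$ has $n$ positive eigenvalues and one negative eigenvalue. Put $R_i=Q_i^{-1}$. The symmetric matrices
$$(1-t)R_0+tR_1=R_0\,Q_{1-t}\,R_1$$
are invertible, so they all have the inertia of $R_0$. None of them is positive semidefinite, and Yuan's lemma gives $w$ with $R_0[w]<0$ and $R_1[w]<0$. Now $Q_i[R_iw]<0$, and $w^\perp$ is the $Q_i$-orthogonal complement of $R_iw$. Hence $Q_i$ is positive definite on $w^\perp$. □

Finally, we write $]x,y[\,:=\{(1-t)x+ty:0<t<1\}$, so that $]x,x[\,=\{x\}$. In infinite dimensions, "affine" is meant algebraically.

**Lemma 2.4** (Páles [21]). *Let $F$ map a convex subset $K$ of a real vector space into a real vector space. Assume that $F(K)$ is not contained in a line and that $F(]x,y[)=\,]F(x),F(y)[$ for all $x,y\in K$. Then $F=L/g$, where $L$ is an affine map and $g$ is an affine function that is positive on $K$.*

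## 3 Common Denominators

We begin by observing that Proposition 2.1(a) extends to sums in which the denominators are shared only in pairs.

**Proposition 3.1.** *Let $K\subseteq\mathcal H$ be convex and $\varphi_1,\dots,\varphi_m:K\to\mathbb R$. Suppose that for all $i,j$ there is an affine $g$, with $0<g\le M$ on $K$, such that $g\varphi_i$ and $g\varphi_j$ are strongly convex with modulus $\gamma$. Then every convex combination of the $\varphi_i$ is strongly quasiconvex with modulus $\gamma/M$.*

*Proof.* Fix $x,y,t$ and $z$ as in (2.1). Let $I_i$ be the interval of those $\tau\in[0,1]$ for which
$$\varphi_i(z)\le(1-\tau)\varphi_i(x)+\tau\varphi_i(y)-\frac{\gamma}{2M}t(1-t)\|x-y\|^2 .$$
If $g$ is the denominator of the pair $i,j$, then the number $\tau$ in (2.2) lies in $I_i\cap I_j$. Finitely many pairwise intersecting intervals have a common point. At that point the inequalities can be averaged with any weights. □

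We turn to the converse. Until Theorem 3.3, $K\subset\mathbb R^n$ is a convex body, $G\in C^2(K)$, $F\in C^2(K)^m$, and
$$\varphi_q:=G+\langle q,F\rangle,\qquad q\in\mathbb R^m .$$
Any finite family has this form: take $G=0$ and let $q$ run through the standard basis.

**Definition 3.1.** Let $S\subset\mathbb R^m$ be compact. The functions $\varphi_q$, $q\in S$, have a *common denominator at* $x\in K$ if there are an affine function $g$ and a ball centered at $x$ on which $g>0$ and all the functions $g\varphi_q$ are strongly convex with the same modulus.

For $g(y)=1+\langle\omega,y-x\rangle$ we have $\nabla^2(g\varphi)(x)[v]=J_x\varphi(v,\langle\omega,v\rangle)$. By continuity and compactness, a common denominator at $x$ therefore exists if and only if
$$\bigcap_{q\in S}D(J_x\varphi_q)\neq\emptyset. \tag{3.1}$$

Admitting $C^2$ denominators as in cases (b) and (c) of Proposition 2.1 would not enlarge this notion. Indeed, for $\varphi=h/g$,
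$$(\nabla^2h-\varphi\nabla^2g)(x)[v]=g(x)\,J_x\varphi\big(v,\langle\nabla g(x),v\rangle/g(x)\big), \tag{3.2}$$
and the left side is positive for $v\ne0$ in all three cases.

**Proposition 3.2.** *For a compact set $\mathcal J$ of jets, the following are equivalent:*

(a) *Every jet in $\operatorname{conv}\mathcal J$ is positive.*

(b) *$D(J_0)\cap D(J_1)\ne\emptyset$ for all $J_0,J_1\in\mathcal J$.*

*If they hold, then for every $v\ne0$ there is $s\in\mathbb R$ such that $J(v,s)>0$ for all $J\in\mathcal J$.*

*Proof.* (a)⇒(b): Write $(1-t)J_0+tJ_1=J_t=(p_t,H_t)$, and take $\Lambda$ from Lemma 2.1 for this segment. The forms
$$Q_t[(v,s)]:=J_t(v,s)-\frac{s^2}{\Lambda}=H_t[v]+\Lambda\langle p_t,v\rangle^2-\frac1\Lambda\big(s-\Lambda\langle p_t,v\rangle\big)^2$$
depend affinely on $t$ and have exactly $n$ positive eigenvalues. By Lemma 2.3, $Q_0$ and $Q_1$ are positive definite on a common hyperplane. This hyperplane does not contain $(0,1)$, so it is a graph $\{s=\langle\omega,v\rangle\}$. Then $\omega\in D(J_0)\cap D(J_1)$.

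(b)⇒(a): Let $J=(p,H)$ be a convex combination of $J_1,\dots,J_k\in\mathcal J$, and let $0\ne v\perp p$. The intervals $\{s:J_i(v,s)>0\}$ intersect pairwise, so they have a common point $s$. Then $H[v]=J(v,s)>0$.

For the last assertion, fix $v\neq0$. By (a), the compact convex set $\{(\langle p,v\rangle,H[v]):(p,H)\in\operatorname{conv}\mathcal J\}$ misses the ray $\{0\}\times\,]-\infty,0]$. Strict separation gives $a\in\mathbb R$ and $b\ge0$ with $a\langle p,v\rangle+bH[v]>0$ on $\mathcal J$. By compactness we may increase $b$ slightly, and then $s=a/(2b)$ works. □

**Theorem 3.1.** *Let $K$ be a convex body, $G\in C^2(K)$, $F\in C^2(K)^m$, and let $S\subset\mathbb R^m$ be compact. The following are equivalent:*

(a) *$\varphi_q$ is strongly quasiconvex on $K$ for every $q\in\operatorname{conv}S$.*

(b) *For all $q,q'\in S$, the functions $\varphi_q$ and $\varphi_{q'}$ have a common denominator at every point of $K$.*

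*In this case the functions in (a) have a common modulus.*

*Proof.* Apply Proposition 3.2 to $\{J_x\varphi_q:q\in S\}$ for each $x\in K$, and use Lemma 2.2 and (3.1). □

**Remark 3.1.** (i) Smoothness cannot simply be dropped. The function $\min\{x,2x\}$ is strongly quasiconvex on $[-1,1]$, and its concave kink survives multiplication by a positive affine function.

(ii) The denominators are in general only local. By Lemma 2.2, $\varphi(x)=-e^{-2x}$ is strongly quasiconvex on $[-1,1]$. If $g$ is affine and positive there, with $g(0)=1$, then $(g\varphi)''(0)=4g'(0)-4<0$.

The next example shows that pairs cannot be replaced by triples.

**Example 3.1.** On $\mathbb R^2_{++}$ let
$$\psi_1=\frac{x_1}{x_2},\qquad\psi_2=x_2,\qquad\psi_3=\frac1{x_1},\qquad G=\frac{1}{30}\|x-\bar x\|^2,\quad\bar x=(1,1).$$
The pairs $(\psi_1,\psi_2)$, $(\psi_2,\psi_3)$ and $(\psi_1,\psi_3)$ become convex after multiplication by $x_2$, $1$ and $x_1$, respectively. Let $K\subset\mathbb R^2_{++}$ be a closed disc centered at $\bar x$, so small that $G$, $x_1G$ and $x_2G$ are strongly convex on it. Applying Proposition 3.1 to the functions $G+R\psi_i$, with $R\geq0$, we see that $G+\sum_iq_i\psi_i$ is strongly quasiconvex on $K$ for every $q\in\mathbb R^3_+$.

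The jets $J_i$ of $G+\psi_i$ at $\bar x$ satisfy
$$\begin{aligned}
\tfrac12J_1(v,s)&=(v_1-v_2)(s-v_2)+\|v\|^2/30,\\
\tfrac12J_2(v,s)&=v_2s+\|v\|^2/30,\\
\tfrac12J_3(v,s)&=v_1(v_1-s)+\|v\|^2/30 .
\end{aligned}$$
The vectors $v^1=(3,2)$, $v^2=(-2,1)$ and $v^3=(-1,-3)$ add up to zero. Hence, for every $\omega$,
$$\tfrac12\sum_{i=1}^3J_i(v^i,\langle\omega,v^i\rangle)=-1+\frac{28}{30}<0 .$$
By (3.1), the three functions $G+\psi_i$ have no common denominator at $\bar x$.

In this example the multipliers fill an orthant, so no contraction towards $q=0$ produces a common denominator. For symmetric sets of multipliers, a fixed contraction always does.

**Theorem 3.2.** *Let $K\subset\mathbb R^n$ be a convex body, $G\in C^2(K)$, $F\in C^2(K)^m$, and let $P\subset\mathbb R^m$ be nonempty, compact and convex with $P=-P$. If $\varphi_q$ is strongly quasiconvex on $K$ for every $q\in P$, then the functions $\varphi_q$ with $q\in P/200$ have a common denominator at every point of $K$.*

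*Proof.* Fix $x\in K$. Let $J=(p,H)$ be the jet of $G$ at $x$, and let $\mathcal X$ be the set of jets $X=(d,B)$ at $x$ of the functions $\langle q,F\rangle$, $q\in P$. The set $\mathcal X$ is compact, convex and symmetric, and all jets in $J+\mathcal X$ are positive. We look for $\omega$ lying in $D(J+X/200)$ for every $X\in\mathcal X$. The idea is to start from the common denominator of a single extremal pair $J\pm X^*$.

*Step 1: a nonlinear solution.* Take $\Lambda,\varepsilon$ from Lemma 2.1 for $J+\mathcal X$. The jets $J+X-(0,\varepsilon I/2)$ are still positive. By the last assertion of Proposition 3.2 and by symmetry, for each $v\ne0$ there is a number $s(v)$ such that
$$\mu(v):=J(v,s(v))\ge\frac\varepsilon2\|v\|^2,\qquad|X(v,s(v))|\le\mu(v)\quad\forall\,X\in\mathcal X. \tag{3.3}$$
Put
$$N(v):=\max_{(d,B)\in\mathcal X}|\langle d,v\rangle|,\qquad\Sigma:=\{v:\ N(v)>8|\langle p,v\rangle|\}.$$

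Suppose that $\Sigma=\emptyset$. Then each $d$ equals $\delta p$ with $|\delta|\le8$, so $J+X/200=(\kappa p,H')$ with $0<\kappa<2$. The vector $\omega=\Lambda p$ works, because for $v\ne0$
$$H'[v]+2\kappa\Lambda\langle p,v\rangle^2\ge H'[v]+\Lambda\langle\kappa p,v\rangle^2>0 .$$

From now on $\Sigma\ne\emptyset$. By (3.3), $\rho:=\sup_{v\in\Sigma}N(v)^2/\mu(v)$ is positive and finite. Choose $u\in\Sigma$ and $X^*=(d^*,B^*)\in\mathcal X$ with
$$\langle d^*,u\rangle^2=N(u)^2\ge\frac{27}{32}\,\rho\,\mu(u). \tag{3.4}$$

*Step 2: the choice of $\omega$.* By Proposition 3.2 there is $\omega_0\in D(J+X^*)\cap D(J-X^*)$, that is,
$$|X^*(v,\langle\omega_0,v\rangle)|<J(v,\langle\omega_0,v\rangle)\qquad\forall\,v\ne0. \tag{3.5}$$
For $r\ge0$ define a Euclidean norm by
$$|v|_r^2:=J(v,\langle\omega_0+rp,v\rangle)=|v|_0^2+2r\langle p,v\rangle^2 .$$
Let $a_r$ and $b_r$ be the norms of the functionals $\langle p,\cdot\rangle$ and $\langle d^*,\cdot\rangle$ with respect to $|\cdot|_r$. They are continuous in $r$, and $2ra_r^2\le1$.

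We claim that $b_r\ge3a_r$ for some $r$. If $\langle d^*,\cdot\rangle$ does not vanish on $p^\perp$, then $b_r$ is bounded away from zero while $a_r\to0$. Otherwise $d^*=\delta p$, and $|\delta|>8$ because $u\in\Sigma$. This proves the claim.

Fix the least such $r$, and write $\omega=\omega_0+rp$, $|\cdot|=|\cdot|_r$ and $b=b_r$. Either $r=0$ or $b=3a_r$, and in both cases $2ra_rb\le3$. Together with (3.5), this gives
$$|\langle p,v\rangle|\le\frac b3|v|,\qquad|X^*(v,\langle\omega,v\rangle)|\le|v|_0^2+2ra_rb|v|^2\le4|v|^2. \tag{3.6}$$
Let $\sigma(v):=s(v)-\langle\omega,v\rangle$. By (3.3) and (3.6),
$$\mu(v)=|v|^2+2\sigma(v)\langle p,v\rangle,\qquad2|\sigma(v)\langle d^*,v\rangle|\le4|v|^2+\mu(v). \tag{3.7}$$

*Step 3: a bound on $\rho$.* Since $|\langle p,u\rangle|\le|\langle d^*,u\rangle|/8$, relations (3.7) give
$$|u|^2\le\mu(u)+\frac{4|u|^2+\mu(u)}8,$$
so $|u|^2\le\frac94\mu(u)$. By (3.4),
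$$\rho\le\frac{32}{27}\cdot\frac{b^2|u|^2}{\mu(u)}\le\frac83\,b^2. \tag{3.8}$$

*Step 4: the estimate on a cone.* Let $\Gamma:=\{v\ne0:\ |\langle d^*,v\rangle|\ge b|v|/\sqrt2\}$ and take $v\in\Gamma$. By (3.6), $|\langle p,v\rangle|\le|\langle d^*,v\rangle|/2$. Put $\theta:=|\sigma(v)\langle d^*,v\rangle|$. Then (3.7) yields $\mu(v)\le|v|^2+\theta$ and $2\theta\le5|v|^2+\theta$. Thus
$$\theta\le5|v|^2,\qquad\mu(v)\le6|v|^2 .$$
If $v\in\Sigma$, then $N(v)\le\sqrt{\rho\mu(v)}\le4b|v|$ by (3.8). If $v\notin\Sigma$, then $N(v)\le\frac83b|v|$ by (3.6). In both cases $N(v)\le6|\langle d^*,v\rangle|$. Therefore, for every $X\in\mathcal X$,
$$|X(v,\langle\omega,v\rangle)|\le\mu(v)+2|\sigma(v)|N(v)\le6|v|^2+12\theta\le66|v|^2. \tag{3.9}$$

*Step 5: the remaining directions.* In the geometry of $|\cdot|$, the set $\Gamma$ is the double cone of half-angle $\pi/4$ around some axis. Let $v\notin\Gamma$ with $|v|=1$, and consider the plane spanned by $v$ and the axis. This plane has an orthonormal basis $v,v'$ with $v'\in\Gamma$. It also has an orthonormal basis with both vectors in $\Gamma$.

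The trace of the quadratic form $X(\cdot,\langle\omega,\cdot\rangle)$ on this plane is the same in the two bases. So (3.9) gives $|X(v,\langle\omega,v\rangle)|\le3\cdot66=198$. Consequently, for all $v\ne0$ and $X\in\mathcal X$,
$$(J+X/200)(v,\langle\omega,v\rangle)\ge\Big(1-\frac{198}{200}\Big)|v|^2>0 .$$
This is (3.1). □

**Remark 3.2.** (i) The constant $200$ has not been optimized, but no constant below $\sqrt2$ works in all dimensions. Let $w_0,\dots,w_k\in\mathbb R^k$ be the vertices of a regular simplex with edge $\ell<2$. For $x=(\xi,\zeta)\in\mathbb R\times\mathbb R^k$, take $G=\|x\|^2/2$ and $F_j=\xi(1-\langle w_j,\zeta\rangle)$, and let $P$ be the unit $\ell_1$-ball. The jet of $F_j$ at $0$ satisfies
$$X_j((\xi,\zeta),s)=2\xi(s-\langle w_j,\zeta\rangle).$$
Given $v=(\xi,\zeta)$, let $s$ be the midpoint of the range of the numbers $\langle w_j,\zeta\rangle$. Then $|X_j(v,s)|\le\frac\ell2\|v\|^2$ for all $j$. Hence the jets of all $\varphi_q$, $q\in P$, are positive at $0$, and the hypothesis of the theorem holds on a small ball $K$.

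Suppose that $\omega=(\omega_1,\omega_2)$ satisfies (3.1) at $0$ for $S=P/C$. Testing with $v=(1,\pm\zeta)$, $\|\zeta\|=1$, gives $\|\omega_2-w_j\|<C$ for all $j$. So $C$ exceeds the circumradius $\ell\sqrt{k/(2k+2)}$, which can be made arbitrarily close to $\sqrt2$.

(ii) Common denominators at all points can be glued. The sets (3.1) are convex, and membership in them is an open condition in $x$. A partition of unity therefore gives a smooth selection $\omega(x)$. All members of the family then have positive definite Hessians for the affine connection with Christoffel map $(u,v)\mapsto-\langle\omega,u\rangle v-\langle\omega,v\rangle u$. The geodesics of this connection are reparametrized straight lines.

When the multipliers fill a whole space, both restrictions in Remark 3.1 disappear. For $F$ equal to the identity and $\gamma=0$, the next theorem reduces to Crouzeix's criterion [4]. Step 2 of its proof is in the spirit of the planar classification in [19].

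**Theorem 3.3.** *Let $K\subseteq\mathcal H$ be convex, let $\mathcal Y$ be a Hilbert space and let $\gamma\ge0$. Let $F:K\to\mathcal Y$ and $G:K\to\mathbb R$ be continuous, and assume that $F(K)$ is not contained in a line. The following are equivalent:*

(a) *$G+\langle q,F\rangle$ satisfies (2.1) for every $q\in\mathcal Y$.*

(b) *$F=L/g$ and $G=h/g$, where $L$ and $g$ are affine, $g>0$ on $K$, and for all $x,y\in K$, $t\in[0,1]$ and $z=(1-t)x+ty$,*
$$h(z)\le(1-t)h(x)+th(y)-\frac\gamma2\,g(z)\,t(1-t)\|x-y\|^2. \tag{3.10}$$

*Moreover, $g$ can be chosen depending only on $F$.*

*Proof.* Assume (a).

*Step 1.* Replace $q$ by $rq$ in (2.1), divide by $r$ and let $r\to+\infty$. This shows that every $\langle q,F\rangle$ is quasiconvex. By separation and continuity, $F([x,y])=[F(x),F(y)]$ for all $x,y\in K$.

*Step 2.* We show that $F(]x,y[)=\,]F(x),F(y)[$. Suppose not. After translating $F$ and possibly exchanging $x$ and $y$, there is $z\in\,]x,y[$ with $F(x)=F(z)=0\ne F(y)$. Choose $c\in K$ such that $F(y)$ and $F(c)$ are linearly independent. By Step 1, the points $x,y,c$ are not collinear.

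For each $w\in\,]F(y),F(c)[$, pick $y_w\in\,]y,c[$ with $F(y_w)=w$. By Step 1, $F$ maps the nondegenerate triangle with vertices $x,z,y_w$ into $[0,w]$. Let $U_w$ be the set of relative interior points of this triangle at which $F\ne0$. It is open in the plane through $x,y,c$, and it is nonempty by continuity at $y_w$.

Distinct segments $[0,w]$ meet only at $0$, so the sets $U_w$ are pairwise disjoint. This is impossible, because a plane does not contain uncountably many disjoint nonempty open sets.

*Step 3.* Lemma 2.4 now gives $F=L/g$, with $g$ obtained from $F$ alone. With $\tau$ as in (2.2), we have $F(z)=(1-\tau)F(x)+\tau F(y)$. If $F(x)\ne F(y)$, choose $q$ so that $G+\langle q,F\rangle$ takes the same value at $x$ and $y$. Then (2.1) becomes
$$G(z)\le(1-\tau)G(x)+\tau G(y)-\frac\gamma2t(1-t)\|x-y\|^2, \tag{3.11}$$
which is (3.10) divided by $g(z)$.

If $F(x)=F(y)$, take $c$ with $F(c)\ne F(y)$. By Step 2, $F(y')\neq F(x)$ for every $y'\in\,]y,c[$. So (3.11) holds for $x$ and $y'$, and we let $y'\to y$. This proves (b).

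Conversely, (b) gives (3.11) for every $G+\langle q,F\rangle$, and (3.11) implies (2.1). □

## 4 Applications

### 4.1 Fractional Programming

Let $h(x)=\frac12A[x]+\langle a,x\rangle+\alpha$ and $g(x)=\frac12B[x]+\langle b,x\rangle+\beta$, where $A$ and $B$ are arbitrary symmetric $n\times n$ matrices. Define the pencil
$$Q(\lambda):=\begin{pmatrix}A-\lambda B&a-\lambda b\\(a-\lambda b)^T&2(\alpha-\lambda\beta)\end{pmatrix},\qquad\text{so that}\quad Q(\lambda)[(x,1)]=2\big(h(x)-\lambda g(x)\big).$$
The conditions in [16, Corollary 4.1] require $A$ to be positive definite. The next theorem gives the exact condition. It also shows that, on convex bodies, case (b) of Proposition 2.1 accounts for all quadratic examples, up to projective changes of the variable and of the value.

**Theorem 4.1.** *Let $K\subseteq\mathbb R^n$ be convex with nonempty interior, let $g>0$ on $K$, and assume that $\varphi=h/g$ is not constant.*

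(i) *$\varphi$ is quasiconvex on $K$ if and only if $Q(\lambda)$ has at most one negative eigenvalue for every $\lambda\in\varphi(K)$ and no interior point maximizes $\varphi$ over $K$.*

(ii) *If $K$ is compact and $\varphi(K)=[\lambda_0,\lambda_1]$, then the following are equivalent:*

- (a) *$\varphi$ is strongly quasiconvex on $K$.*
- (b) *$Q(\lambda)$ has exactly $n$ positive eigenvalues for every $\lambda\in[\lambda_0,\lambda_1]$.*
- (c) *There are $\lambda_2>\lambda_1$ and an affine function $\ell$, positive on $K$, such that*
$$\frac{\varphi-\lambda_0}{\lambda_2-\varphi}=\frac{\tilde h}{\tilde g}\circ\pi_\ell ,$$
*where $\tilde h$ and $\tilde g$ are quadratic functions on $\pi_\ell(K)$, $\tilde h$ is nonnegative and strongly convex, and $\tilde g$ is positive and concave.*

*Proof.* Let $x\in K$ and $\lambda=\varphi(x)$. The function $h-\lambda g$ vanishes at $x$, and its gradient there is $g(x)\nabla\varphi(x)$. Together with (3.2), this gives
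$$Q(\lambda)[(v,0)+r(x,1)]=g(x)\,J_x\varphi\big(v,\ r+\langle\nabla g(x),v\rangle/g(x)\big). \tag{4.1}$$
So $Q(\varphi(x))$ is congruent to the form $J_x\varphi(\cdot,\cdot)$.

(i): Let $\varphi$ be quasiconvex. Since $\varphi$ is analytic and nonconstant, $\nabla\varphi\ne0$ on a dense subset of $\operatorname{int}K$. At such points, (2.4) with $\gamma=0$ and (2.3) show that $Q(\varphi(x))$ has exactly one negative eigenvalue. By continuity it has at most one for every $x\in K$.

Suppose that an interior point $x$ is a maximizer, with value $\lambda$. Then $(h-\lambda g)(x+v)$ is a nonzero negative semidefinite form in $v$. Thus $\varphi(x\pm v)<\varphi(x)$ for some small $v$, which contradicts quasiconvexity.

Conversely, suppose that $\varphi$ is not quasiconvex and has no interior maximizer. By continuity there are $x,y\in\operatorname{int}K$ such that the maximum $\lambda=\varphi(z)$ of $\varphi$ on $[x,y]$ exceeds both $\varphi(x)$ and $\varphi(y)$. With $v=y-x$, we have $(h-\lambda g)(z+sv)=-cs^2$ for some $c>0$. Write $g(z+sv)=g_0+g_1s+g_2s^2$, where $g_0>0$. Then
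$$\tfrac12Q(\lambda+\delta)[s(v,0)+r(z,1)]=-(c+\delta g_2)s^2-\delta g_1rs-\delta g_0r^2 ,$$
and this form is negative definite for small $\delta>0$. Since $z$ is not a maximizer over $K$, we have $\lambda+\delta\in\varphi(K)$ for small $\delta>0$. So the eigenvalue condition fails.

(ii): The equivalence of (a) and (b) follows from Lemma 2.2, (2.3) and (4.1).

Assume (b). By Lemma 2.3, all the matrices $Q(\lambda)$ with $\lambda\in[\lambda_0,\lambda_1]$ are positive definite on one hyperplane $w^\perp$. So is $Q(\lambda_2)$ for some $\lambda_2>\lambda_1$. Since $Q(\varphi(x))[(x,1)]=0$, the affine function $\ell(x):=\langle w,(x,1)\rangle$ has no zero on $K$, and we may take it to be positive.

The convex set $\pi_\ell(K)$ lies in a translate of $w^\perp$. On this set, $\tilde h(u):=Q(\lambda_0)[u]$ is therefore strongly convex and $\tilde g(u):=-Q(\lambda_2)[u]$ is concave. Finally,
$$\tilde h\circ\pi_\ell=\frac{2g\,(\varphi-\lambda_0)}{\ell^2}\ge0,\qquad\tilde g\circ\pi_\ell=\frac{2g\,(\lambda_2-\varphi)}{\ell^2}>0 ,$$
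which proves (c).

Assume (c). By Proposition 2.1(b), $\tilde h/\tilde g$ is strongly quasiconvex on $\pi_\ell(K)$. The map $\pi_\ell$ is bi-Lipschitz on $K$. In (2.2), $\tau(1-\tau)$ is at least a fixed positive multiple of $t(1-t)$. Hence $(\varphi-\lambda_0)/(\lambda_2-\varphi)$ is strongly quasiconvex on $K$. Since $\lambda\mapsto(\lambda-\lambda_0)/(\lambda_2-\lambda)$ is increasing and Lipschitz on $[\lambda_0,\lambda_1]$, statement (a) follows. □

**Example 4.1.** Let $\varphi(x)=-x_1x_2/(1+\|x\|^2)$ on $\mathbb R^2$. The numerator is indefinite, so Proposition 2.1 does not apply to this quotient. The eigenvalues of $Q(\lambda)$ are $-2\lambda$ and $-2\lambda\pm1$, and $\varphi>-1/2$ everywhere. By Theorem 4.1, $\varphi$ is strongly quasiconvex on a convex body $K$ if and only if $x_1x_2>0$ on $K$.

### 4.2 Inverse Mixed Variational Inequalities

Let $K\subseteq\mathbb R^n$ be convex, $T,F:K\to\mathbb R^n$ and $G:K\to\mathbb R$. The inverse mixed variational inequality of [16] is the equilibrium problem for the bifunction
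$$f(x,y)=\langle T(x),F(y)-F(x)\rangle+G(y)-G(x).$$
Assumption (A3) of [16] asks that the functions $f(x,\cdot)$ be strongly quasiconvex with a common modulus. Up to additive constants, these are the functions $G+\langle q,F\rangle$ with $q\in T(K)$.

**Corollary 4.1.** (a) *Let $K$ be a convex body, let $F$ and $G$ be $C^2$, and let $T(K)$ be compact and convex. Then (A3) holds if and only if any two of the functions $f(x,\cdot)$ have a common denominator at every point of $K$.*

(b) *In the setting of (a), suppose that (A3) holds and that $T(K)\supseteq q_0+P$, where $P=-P$ is compact and convex. Then the functions $f(x,\cdot)$ with $T(x)\in q_0+P/200$ have a common denominator at every point of $K$.*

(c) *Let $K$ be any convex set, let $F$ and $G$ be continuous, and suppose that (A3) holds. Assume that $T(K)+V\subseteq T(K)$ for a subspace $V$, and that the orthogonal projection of $F(K)$ onto $V$ is not contained in a line. Then there is one affine function $g$, positive on $K$, such that $g\,f(x,\cdot)$ is convex for every $x\in K$. In the variables given by $\pi_g$, the bifunction is convex in its second argument.*

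*Proof.* Parts (a) and (b) are Theorems 3.1 and 3.2, the latter with $G+\langle q_0,F\rangle$ in place of $G$.

For (c), let $F_V$ be the projection of $F$ onto $V$, and fix $x\in K$. For each $q\in V$, the function $f(x,\cdot)+\langle q,F_V\rangle$ differs by a constant from some $f(x',\cdot)$. So Theorem 3.3 applies to $F_V$ and $f(x,\cdot)$, with $g$ independent of $x$. The last assertion follows from (3.11) and (2.2). □

**Remark 4.1.** In [16, Example 4.1], $T$ is the identity and $K$ is a slab orthogonal to a vector $c$, so we may take $V=c^\perp$. Whenever the projection of $F(K)$ onto $c^\perp$ is not contained in a line (which requires $n\ge3$), a common affine denominator is forced by (A3), whatever continuous $F$ and $G$ one starts from. The change of variables $\pi_g$ preserves solutions and pseudomonotonicity. These problems are therefore equivalent to equilibrium problems that are convex in the second argument.

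## 5 Conclusions

For $C^2$ functions on a convex body, strong quasiconvexity of all convex combinations is equivalent to the local existence of pairwise common denominators. A single denominator may fail to exist for three functions. It exists locally for symmetric families after contraction by a universal factor. It exists globally, even for continuous data, when the multipliers fill a whole space and the range of $F$ is not contained in a line. The same linear algebra characterizes the strongly quasiconvex quotients of two quadratic functions on convex bodies. We have not determined the best constant in Theorem 3.2, which lies between $\sqrt2$ and $200$.
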